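# A sharp turning condition for global convergence of the modified Liu-Storey conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Cao and Wang for their modified Liu-Storey method requires a bounded level set. We replace this requirement by a weaker condition whose growth order and constant are both exact. Let $f$ be bounded below, with a gradient that is Lipschitz continuous in a uniform neighborhood of the level set. Let $T_\varepsilon(R)$ be the largest total angle through which gradients of norm at least $\varepsilon$ turn along a straight line, within distance $R$ of the starting point. We prove that the method is globally convergent if $\liminf_{R\to\infty}T_\varepsilon(R)/\ln\ln R<2/\kappa$ for every $\varepsilon>0$. The constant $\kappa$ is explicit, and $2/\kappa\approx 8.38$ when the parameter $\mu$ of the method is at least $2$. The result holds for the strong Wolfe-Powell search when $(2-\mu)\sigma<1$ and for the weak search when $\mu>2$, and it comes with an iteration bound. For all these parameters and every dimension $n\geqslant3$, a smooth example shows that convergence can fail at the threshold itself.

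**Key words:** unconstrained optimization; conjugate gradient method; Wolfe-Powell line search; global convergence; unbounded level set

## 0 Introduction

We are concerned with the problem

$$\min_{x\in\mathbf R^n}f(x),\tag{0.1}$$

in which $f$ is continuously differentiable with gradient $g$. Writing $g_k=g(x_k)$, a conjugate gradient method takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\geqslant2).\tag{0.2}$$

Fix $0<\delta<\sigma<1$. The weak Wolfe-Powell (WWP) line search accepts any $\alpha_k>0$ with

$$f(x_{k+1})-f(x_k)\leqslant\delta\alpha_kg_k^{\mathrm T}d_k,\tag{0.3}$$

$$g_{k+1}^{\mathrm T}d_k\geqslant\sigma g_k^{\mathrm T}d_k.\tag{0.4}$$

The strong Wolfe-Powell (SWP) line search replaces (0.4) by

$$|g_{k+1}^{\mathrm T}d_k|\leqslant-\sigma g_k^{\mathrm T}d_k.\tag{0.5}$$

Two classical choices of $\beta_k$ are those of Polak-Ribière-Polyak [1, 2] and Liu-Storey [3]:

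$$\beta_k^{PRP}=\frac{g_k^{\mathrm T}(g_k-g_{k-1})}{\|g_{k-1}\|^2},\qquad \beta_k^{LS}=-\frac{g_k^{\mathrm T}(g_k-g_{k-1})}{g_{k-1}^{\mathrm T}d_{k-1}}.$$

Our subject is the modified Liu-Storey (MLS) formula of Cao and Wang [4],

$$\beta_k^{MLS}=\frac{g_k^{\mathrm T}\left(g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}\right)}{\mu|g_k^{\mathrm T}d_{k-1}|-g_{k-1}^{\mathrm T}d_{k-1}}.\tag{0.6}$$

Its numerator is due to Wei, Yao and Liu [5], and the case $\mu=0$ to Yao, Wei and Huang [6]. The main theorem of [4] states that $\liminf\|g_k\|=0$ if $\mu>1$, $\sigma<1/2$, the level set is bounded and the gradient is Lipschitz continuous near it.

The closest earlier work is the following. The proof in [4] follows the Property (\*) analysis of Gilbert and Nocedal [7], which ends by contradicting the boundedness of the iterates. Dai, Han, Liu, Sun, Yin and Yuan [8] showed by an example that boundedness of the level set cannot simply be dropped for methods of PRP type. Recently Diao [9] constructed, for arbitrary Wolfe constants, a function that is bounded below and has a Lipschitz gradient, on which the Hestenes-Stiefel and BFGS methods fail. There the iterates escape to infinity, and the gradient is almost reversed at each unit step. Iteration bounds are known, for example, for methods with a restart test [10] and for strongly convex functions with exact searches [11]. To our knowledge, the boundary between the convergence theorems and the counterexamples has not been located.

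We locate it for the MLS method, in terms of the turning $T_\varepsilon(R)$ of the gradient along straight lines. Suppose that $f$ is bounded below and that $g$ is Lipschitz continuous in a uniform neighborhood of the level set. Use SWP with $(2-\mu)\sigma<1$, or WWP with $\mu>2$. Theorem 2.3 gives $\liminf\|g_k\|=0$ whenever

$$\liminf_{R\to\infty}\frac{T_\varepsilon(R)}{\ln\ln R}<\frac2\kappa\qquad\text{for every }\varepsilon>0,\tag{0.7}$$

with $T_\varepsilon$ and $\kappa$ defined in (1.3) and (1.4). For a bounded level set the left side is zero. Theorem 3.1 shows that for $n\geqslant3$ the sign $<$ cannot be replaced by $\leqslant$.

Section 1 states the algorithm and the assumptions. Section 2 proves an iteration bound and deduces global convergence. Section 3 proves sharpness, and shows that for some parameters the plane behaves differently.

## 1 The modified Liu-Storey method

We work throughout in one of two cases:

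* **(S)** the SWP search is used, $\mu\geqslant0$ and $(2-\mu)\sigma<1$;
* **(W)** the WWP search is used and $\mu>2$.

Case (S) includes every $\mu\geqslant1$ with every $\sigma<1$.

**Algorithm**

Step 0. Choose $x_1\in\mathbf R^n$ and put $k=1$.

Step 1. If $g_k=0$, stop. Otherwise form $d_k$ from (0.2) and (0.6).

Step 2. Take any $\alpha_k>0$ accepted by the line search and put $x_{k+1}=x_k+\alpha_kd_k$.

Step 3. Increase $k$ by one and return to Step 1.

**Assumption** Let $\Omega=\{x:f(x)\leqslant f(x_1)\}$.

(i) The number $\Delta=f(x_1)-\inf f$ is finite.

(ii) There are $L,\nu>0$ such that, with $\mathcal N=\{x:\operatorname{dist}(x,\Omega)<\nu\}$,

$$\|g(x)-g(y)\|\leqslant L\|x-y\|\qquad\forall x,y\in\mathcal N.\tag{1.1}$$

A neighborhood of a compact set contains a uniform neighborhood, so the hypotheses of [4] imply the Assumption.

Let $\angle(a,b)\in[0,\pi]$ be the angle between nonzero vectors. It obeys the triangle inequality, and

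$$\angle(a,b)\leqslant\frac\pi2\left\|\frac a{\|a\|}-\frac b{\|b\|}\right\|\leqslant\pi\frac{\|a-b\|}{\|a\|}.\tag{1.2}$$

**Definition** For $\varepsilon,R>0$, the *turning function* is

$$T_\varepsilon(R)=\sup\sum_{i=1}^p\angle\big(g(z_{i-1}),g(z_i)\big).\tag{1.3}$$

The supremum is over all finite sequences $z_0,\dots,z_p\in\mathcal N$ that lie in this order on a straight line and satisfy $\|z_i-x_1\|\leqslant R$ and $\|g(z_i)\|\geqslant\varepsilon$. It is zero if there is no such sequence.

The turning function does not depend on the steps of the Algorithm. By (1.1) and (1.2), $T_\varepsilon(R)\leqslant\pi L\min\{2R,\operatorname{diam}\mathcal N\}/\varepsilon$. In particular it is bounded in $R$ when $\Omega$ is bounded.

Finally, put

$$\psi(\theta)=\frac{1-\cos\theta}{1-\sigma\max\{0,\,1-\cos\theta-\mu\}},\qquad \kappa=\max_{0<\theta\leqslant\pi}\frac{\ln\psi(\theta)}\theta,\qquad Q=1+\psi(\pi).\tag{1.4}$$

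The function $\psi$ is continuous and increasing on $[0,\pi]$, with $\psi(0)=0$ and $\psi(\pi)\geqslant2$. So the maximum exists and is positive. For $\mu\geqslant2$ we have $\psi(\theta)=1-\cos\theta$ and $\kappa\approx0.2386$.

**Remark 1.1** The theorem of [4] is also stated for WWP with any $\mu>1$, but its descent proof uses (0.5). For $\mu<2$, WWP does not guarantee descent. Take $t>1/(2-\mu)$, and let $f(x)=x^2/2$ for $x\geqslant0$ and $f(x)=Mx^2/2$ for $x<0$. If $\delta<1/2$ and $M$ is large, the step from $x_1=1$ to $x_2=-t/M$ satisfies WWP, yet

$$g_2d_2=t^2\,\frac{(2-\mu)t-1}{1+\mu t}>0.$$

We do not treat WWP at the borderline value $\mu=2$.

## 2 Convergence analysis of the Algorithm

We use the notation

$$s_k=x_{k+1}-x_k,\quad h_k=-g_k^{\mathrm T}d_k,\quad w_k=\frac{d_k}{h_k},\quad v_k=\frac{w_k}{\|w_k\|},$$

and, for $k\geqslant2$,

$$\theta_k=\angle(g_{k-1},g_k),\quad\tau_k=1-\cos\theta_k,\quad t_k=g_k^{\mathrm T}w_{k-1}.$$

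The first theorem gives sufficient descent and a recursion for $w_k$. The descent estimate is of a familiar kind; compare [4, 12].

**Theorem 2.1** Let $c=1-2\sigma/(1+\mu\sigma)$ in case (S) and $c=1-2/\mu$ in case (W). Then $0<c<1$, and every direction of the Algorithm satisfies $h_k\geqslant c\|g_k\|^2$. For $k\geqslant2$,

$$w_k=\rho_kw_{k-1}-(1+\rho_kt_k)\frac{g_k}{\|g_k\|^2},\qquad\rho_k=\frac{\tau_k}{1+\mu|t_k|-\tau_kt_k},\tag{2.1}$$

where $0\leqslant\rho_k\leqslant\psi(\theta_k)$ and $0<1+\rho_kt_k\leqslant1/c$.

**Proof** The bounds on $c$ follow from the conditions on the parameters, and $h_1=\|g_1\|^2$. If $h_{k-1}>0$, then (0.2) and (0.6) give

$$\beta_k=\frac{\tau_k\|g_k\|^2}{(1+\mu|t_k|)h_{k-1}},\qquad\frac{h_k}{\|g_k\|^2}=1-\frac{\tau_kt_k}{1+\mu|t_k|}.$$

The last expression is at least $c$, because $0\leqslant\tau_k\leqslant2$ and, in case (S), $|t_k|\leqslant\sigma$. The same identities give $\beta_kh_{k-1}/h_k=\rho_k$ and $\|g_k\|^2/h_k=1+\rho_kt_k$. Dividing the recursion for $d_k$ by $h_k$ yields (2.1). In both cases the denominator of $\rho_k$ is at least $1-\sigma\max\{0,\tau_k-\mu\}>0$, so $0\leqslant\rho_k\leqslant\psi(\theta_k)$. ∎

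From here through Theorem 2.2, suppose that the Assumption holds and that

$$0<\varepsilon\leqslant L\nu,\qquad\|g_k\|\geqslant\varepsilon\quad(1\leqslant k\leqslant N).\tag{2.2}$$

Define

$$r_k=c\varepsilon\|w_k\|,\quad\ell_k=\ln r_k,\quad b_k=\frac{L\alpha_kh_k}{c\varepsilon^2},\quad B=\frac{L\Delta}{c\delta\varepsilon^2},\quad R_N=\frac\varepsilon L\big(1+BQ^N\big).$$

The next lemma contains scaled forms of the usual Zoutendijk estimate and of the Gilbert-Nocedal bound on the change of direction [7].

**Lemma 2.1** For $1\leqslant k\leqslant N$,

$$\|s_k\|=\frac\varepsilon Lb_kr_k,\qquad\sum_{l=1}^Nb_l\leqslant B,\qquad b_kr_k^2\geqslant c(1-\sigma),\tag{2.3}$$

and $\|x_k-x_1\|\leqslant R_N-\varepsilon/L$. Moreover $r_1\leqslant1$, and for $2\leqslant k\leqslant N$,

$$|r_k-\rho_kr_{k-1}|\leqslant1,\qquad\|v_k-v_{k-1}\|\leqslant2/r_k.\tag{2.4}$$

**Proof** The first relation in (2.3) follows from $s_k=\alpha_kh_kw_k$, and the second from summing (0.3). All iterates lie in $\Omega$, so (0.4) and (1.1) give

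$$1-\sigma\leqslant(g_{k+1}-g_k)^{\mathrm T}w_k\leqslant L\|s_k\|\|w_k\|=b_kr_k^2/c.$$

By Theorem 2.1, $\|r_kv_k-\rho_kr_{k-1}v_{k-1}\|\leqslant1$. Since $\rho_k\geqslant0$, the first inequality of (2.4) follows. Adding these two inequalities gives $r_k\|v_k-v_{k-1}\|\leqslant2$. Finally, $r_1=c\varepsilon/\|g_1\|\leqslant1$, so $r_k\leqslant Q^k$ and $\sum_{l\leqslant N}\|s_l\|\leqslant\varepsilon BQ^N/L$. ∎

Fix a number $T\geqslant T_{\varepsilon/2}(R_N)$, let $K=\max_{0<\theta\leqslant\pi}(1+\ln\psi(\theta))/\theta$, and put

$$A=\frac\kappa2(T+2\pi)+1,\qquad m=\lceil4K(T+2\pi)\rceil+2,\qquad\eta=\frac{c(1-\sigma)}{2m^2e^A}.\tag{2.5}$$

Intervals in the next two lemmas are intervals of integers. A *block* is an interval $I=[p,p+m]\subset[1,N]$. We call it *quiet* if $\sum_{k\in I}b_k\leqslant\eta$.

In a quiet block, (2.3) gives $r_k\geqslant2m$. Then $r_k-1\leqslant\rho_kr_{k-1}$ shows that $\rho_k>0$ and

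$$\ell_k-\ell_{k-1}\leqslant\ln\psi(\theta_k)+\frac1m\qquad(p<k\leqslant p+m).\tag{2.6}$$

A *rise* is a pair $i<j$ with $\ell_j>\ell_i+A$. A *valley* is a triple $k<l<k'$ with $\min\{\ell_k,\ell_{k'}\}>\ell_l+A$. The last two indices of a valley form a rise.

We first show that, in the absence of valleys, the iterates stay close enough to a line for (1.3) to apply.

**Lemma 2.2** Let $i<j$ belong to a quiet block, and suppose that $[i,j-1]$ contains no valley. Then

$$\sum_{k=i+1}^j\theta_k\leqslant T+2\pi.$$

**Proof** Let $q$ maximize $\ell_k$ over $[i,j-1]$. If $k\in[i,j-1]$ and $l$ lies between $k$ and $q$, then $r_k\leqslant e^Ar_l$. This is clear for $l=k$ and $l=q$, and for any other $l$ its failure would produce a valley. Summing (2.4) between $k$ and $q$ therefore gives

$$r_k\|v_k-v_q\|\leqslant2me^A.$$

The points $z_k=x_i+\big(\sum_{l=i}^{k-1}\|s_l\|\big)v_q$, $i\leqslant k\leqslant j$, lie in order on a line. By (2.3) and (2.5),

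$$\|z_k-x_k\|\leqslant\frac\varepsilon L\sum_{l=i}^{k-1}b_lr_l\|v_l-v_q\|\leqslant\frac\varepsilon L\,2me^A\eta<\frac\varepsilon{Lm}.$$

Hence $z_k\in\mathcal N$, $\|z_k-x_1\|\leqslant R_N$ and $\|g(z_k)-g_k\|\leqslant\varepsilon/m$. It follows that $\|g(z_k)\|\geqslant\varepsilon/2$ and, by (1.2), that $\angle(g_k,g(z_k))\leqslant\pi/m$. The angles between consecutive $g(z_k)$ sum to at most $T$. Since $j-i\leqslant m$, the triangle inequality gives the result. ∎

The factor $2$ in (0.7) comes from the next lemma: two successive rises would have to take place near a single line.

**Lemma 2.3** If $I=[p,p+m]$ is quiet, then $\ell_{p+m}\leqslant\ell_p-m/2$.

**Proof** We first prove that

$$\sum_{k=p+1}^{p+m}\theta_k\leqslant2(T+2\pi).\tag{2.7}$$

If $I$ contains no rise, this follows from Lemma 2.2. Otherwise let $j$ be the smallest index at which a rise in $I$ ends, and let $i$ minimize $\ell_k$ over $[p,j]$. Then $(i,j)$ is a rise, and $[p,j-1]$ contains none.

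Suppose that $[j,p+m]$ contains a rise $(i',j')$, and choose it with $j'$ minimal. We claim that $[i,j'-1]$ contains no valley. If $k<l<k'$ were one, then $(l,k')$ would be a rise with $k'<j'$, which forces $l<j$. But then $\ell_k>\ell_l+A\geqslant\ell_i+A$, so $(i,k)$ would be a rise ending before $j$. This proves the claim.

Now Lemma 2.2, (2.6) and $\ln\psi(\theta)\leqslant\kappa\theta$ give

$$2A<(\ell_j-\ell_i)+(\ell_{j'}-\ell_{i'})\leqslant\kappa\sum_{k=i+1}^{j'}\theta_k+1\leqslant\kappa(T+2\pi)+1=2A-1,$$

which is impossible. Thus neither $[p,j-1]$ nor $[j,p+m]$ contains a rise. Applying Lemma 2.2 to the pair $p,j$ and, if $j<p+m$, to the pair $j,p+m$, we obtain (2.7).

Since $\ln\psi(\theta)\leqslant K\theta-1$, relations (2.5)-(2.7) yield

$$\ell_{p+m}-\ell_p\leqslant2K(T+2\pi)-m+1\leqslant-m/2.\qquad∎$$

Counting blocks now bounds the number of iterations.

**Theorem 2.2** Consider case (S) or (W). Suppose that the Assumption and (2.2) hold, and let $T\geqslant T_{\varepsilon/2}(R_N)$. Then

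$$N\leqslant C(1+T)^3e^{\kappa T/2}\,\frac{L\Delta}{\delta\varepsilon^2},\tag{2.8}$$

where $C$ depends only on $\mu$ and $\sigma$.

**Proof** Consider the $J=\lfloor(N-1)/m\rfloor$ blocks $[1,1+m],[1+m,1+2m],\dots$. Suppose that $J_0$ of them are quiet and $J_1$ are not. An index belongs to at most two blocks, so $J_1\leqslant2B/\eta$.

The nonnegative quantity $\max\{\ell_k,0\}$ vanishes at $k=1$. By (2.4) it increases by at most $\ln Q$ in one step. By Lemma 2.3 it decreases by at least $m/2$ across a quiet block, since $\ell_k>0$ there. Therefore $J_0\leqslant2J_1\ln Q$.

Also $B\geqslant b_1\geqslant c(1-\sigma)\geqslant\eta$. Consequently

$$N\leqslant m(J+1)\leqslant(3+4\ln Q)\,mB/\eta,$$

and (2.8) follows from (2.5). ∎

We can now prove the global convergence theorem.

**Theorem 2.3** Consider case (S) or (W). If the Assumption and (0.7) hold, then the Algorithm either stops at a stationary point or satisfies

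$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof** Otherwise there is an $\varepsilon$ for which (2.2) holds for every $N$. By (0.7), there is $\Lambda\in(0,2/\kappa)$ such that $T_{\varepsilon/2}(R)\leqslant\Lambda\ln\ln R$ for arbitrarily large $R$. For such an $R$, let $N$ be the largest integer with $R_N\leqslant R$, so that $N=\ln R/\ln Q+O(1)$. Theorem 2.2 with $T=\Lambda\ln\ln R$ gives

$$\ln R=O\big((\ln\ln R)^3(\ln R)^{\kappa\Lambda/2}\big).$$

This is false for large $R$, because $\kappa\Lambda/2<1$. ∎

If the turning bound is uniform in $\varepsilon$, the complexity is polynomial everywhere below the threshold.

**Corollary 2.1** Consider case (S) or (W) under the Assumption. Suppose that $T_\varepsilon(R)\leqslant C_0+\Lambda\ln\ln(R+e)$ for all $\varepsilon,R>0$, where $0\leqslant\Lambda<2/\kappa$. Then, for every $p>4/(2-\kappa\Lambda)$, the Algorithm reaches $\|g_k\|<\varepsilon$ within $O(\varepsilon^{-p})$ iterations as $\varepsilon\to0$. If $\Lambda=0$, one may take $p=2$.

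**Proof** Let (2.2) hold. We may assume $N\geqslant1/\varepsilon$, and then $\ln(R_N+e)=O(N)$. Taking $T=\Lambda\ln N+O(1)$ in (2.8) gives $N^{1-\kappa\Lambda/2}=O\big((1+\Lambda\ln N)^3\varepsilon^{-2}\big)$, which implies both assertions. ∎

**Remark 2.1** The turning function can be estimated by counting sign changes. For $\xi$ uniformly distributed on the unit sphere, $\angle(a,b)$ is $\pi$ times the probability that $\xi^{\mathrm T}a$ and $\xi^{\mathrm T}b$ have opposite signs. So if every function $\xi^{\mathrm T}g$ changes sign at most $P(R)$ times along each segment in the ball $\|x-x_1\|\leqslant R$, then $T_\varepsilon(R)\leqslant\pi P(R)$ for all $\varepsilon$.

## 3 Sharpness of the convergence condition

In this section we show that neither the order $\ln\ln R$ nor the constant in (0.7) can be improved when $n\geqslant3$.

**Theorem 3.1** Let $n\geqslant3$, and let $\delta,\sigma,\mu$ be any parameters allowed in case (S) or (W). There are a bounded function $f\in C^\infty(\mathbf R^n)$ with bounded Hessian and an infinite run of the Algorithm such that every step satisfies SWP, $\|g_k\|=1$ for all $k$, and

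$$\limsup_{R\to\infty}\frac{T_\varepsilon(R)}{\ln\ln R}\leqslant\frac2\kappa\qquad\text{for every }\varepsilon>0.\tag{3.1}$$

This holds even if $\mathcal N$ is replaced by $\mathbf R^n$ in (1.3).

As in earlier counterexamples [9, 13], we prescribe the iterates first and interpolate afterwards. The iterates come in stages. In stage $j$ the gradient turns through about $(\ln j)/\kappa$, and no straight line passes through three stages.

**Proof** It suffices to take $n=3$. For larger $n$, extend $f$ so that it does not depend on the other variables, and note that orthogonal projection preserves ordered collinear sequences.

Let $\theta_*$ attain the maximum in (1.4), and put $\rho_*=\psi(\theta_*)=e^{\kappa\theta_*}>1$. Let $t_*=\sigma$ if $1-\cos\theta_*>\mu$, and $t_*=0$ otherwise. Then the formula for $\rho_k$ in (2.1) takes the value $\rho_*$ at $(\theta_k,t_k)=(\theta_*,t_*)$.

*Step 1. The data to be constructed.* We shall choose unit vectors $u_k$, put $w_1=-u_1$, and define

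$$w_k=\rho_kw_{k-1}-(1+\rho_kt_k)u_k.\tag{3.2}$$

Here $\tau_k=1-u_k^{\mathrm T}u_{k-1}$, $t_k=u_k^{\mathrm T}w_{k-1}$, and $\rho_k$ is given by (2.1). We shall always have $t_k\in\{0,t_*\}$. Write $W_k=\|w_k\|$ and $v_k=w_k/W_k$. Then $u_k^{\mathrm T}w_k=-1$ and, as in Lemma 2.1,

$$|W_k-\rho_kW_{k-1}|\leqslant Q,\qquad\|v_k-v_{k-1}\|\leqslant2Q/W_k.\tag{3.3}$$

If $t_k=0$, then $W_k^2=1+\tau_k^2W_{k-1}^2$.

We shall also choose $a_k>0$ with $\sum a_k<\infty$, and set $x_1=0$, $x_{k+1}=x_k+a_kw_k$ and $f_k=\sum_{l\geqslant k}a_l$. Suppose that

$$f(x_k)=f_k,\qquad g(x_k)=u_k\qquad\text{for all }k.\tag{3.4}$$

Then $f_{k+1}-f_k=-a_k=g_k^{\mathrm T}s_k$, which gives (0.3), and $|t_{k+1}|\leqslant\sigma$, which gives (0.5). By Theorem 2.1 and induction, $\{x_k\}$ is a run of the Algorithm with $\alpha_k=a_k/h_k$.

*Step 2. The directions.* Let $j_0$ be a large integer. In Steps 2-4, the constants implied by $O$ and $\asymp$ do not depend on $j_0$. For $j\geqslant j_0$ put

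$$m_j=\left\lceil\frac{\ln j+4\ln\ln j}{\ln\rho_*}\right\rceil.$$

Choose $\phi_j$ with $|\phi_j-\theta_*|\leqslant\pi/m_j$ such that $M_j=m_j\phi_j$ is a multiple of $2\pi$. Then

$$\rho_*^{m_j}\asymp j\ln^4j,\qquad M_j=(1+o(1))\frac{\ln j}\kappa.\tag{3.5}$$

Start from any unit vector $u_1$, and take $u_k$ orthogonal to both $u_{k-1}$ and $w_{k-1}$. This gives $W_k^2=k$. End this initial part as soon as $W_k\geqslant j_02^{j_0}$. Choose an orthonormal basis $e_1,e_2,e_3$ such that, at the last index of the initial part,

$$v_k=e_1,\qquad u_k=-W_k^{-1}e_1+(1-W_k^{-2})^{1/2}e_2.$$

For a unit vector $v$ near $e_1$, let $v,E_2(v),E_3(v)$ be the Gram-Schmidt orthonormalization of $v,e_2,e_3$. Put

$$U(v,\phi)=E_2(v)\cos\phi+E_3(v)\sin\phi.$$

This is Lipschitz continuous in $v$, uniformly in $\phi$.

The remaining indices are divided into consecutive stages $j=j_0,j_0+1,\dots$. Stage $j$ has $m_j+1$ indices, labelled $(j,0),\dots,(j,m_j)$. A superscript $-$ denotes the index just before the stage. We maintain the conditions

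$$W^-\geqslant j2^j,\qquad\|u^--U(v^-,0)\|\leqslant\frac1j,\qquad\|v^--e_1\|\leqslant\sum_{l=j_0}^{j-1}l^{-2},\tag{3.6}$$

which hold for $j=j_0$.

As $u$ runs over the unit circle orthogonal to $v^-$, the number $1-u^{\mathrm T}u^-$ takes every value in $[(W^-)^{-2},1]$. This follows from $(u^-)^{\mathrm T}v^-=-1/W^-$ and the connectedness of the circle. We can therefore choose $u_{j,0}\perp v^-$ with $\tau_{j,0}=\sqrt{4^j-1}/W^-\leqslant1/j$. Since $\|u_{j,0}-u^-\|^2=2\tau_{j,0}$, we get

$$W_{j,0}=2^j,\qquad u_{j,0}=U(v^-,0)+O(j^{-1/2}).\tag{3.7}$$

For $k=(j,i)$ with $1\leqslant i\leqslant m_j$, define

$$u_k=\frac{t_*}{W_{k-1}}v_{k-1}+\left(1-\frac{t_*^2}{W_{k-1}^2}\right)^{1/2}U(v_{k-1},i\phi_j),$$

so that $t_k=t_*$.

We check by induction on $i$ that this is well defined and that $W_{j,i}\geqslant2^j$. Suppose that $W_{j,l}\geqslant2^j$ for $0\leqslant l<i$. For these $l$, (3.3) gives

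$$\|v_{j,l}-v^-\|\leqslant2Q(m_j+1)2^{-j}\leqslant j^{-2}.\tag{3.8}$$

Thus these directions are near $e_1$, and

$$u_{j,l}=U(v^-,l\phi_j)+O(j^{-2})\qquad(1\leqslant l\leqslant i).\tag{3.9}$$

By (3.7) and (3.9), $\tau_{j,i}=1-\cos\theta_*+O(1/m_j)$. Hence, using (3.3),

$$\rho_{j,i}=\rho_*+O(1/m_j),\qquad W_{j,i}/W_{j,i-1}=\rho_*+O(1/m_j).\tag{3.10}$$

The ratio exceeds $1$ when $j_0$ is large, which closes the induction. So (3.8)-(3.10) hold up to the index $(j,m_j)$, and

$$W_{j,i}\asymp2^j\rho_*^i\quad(0\leqslant i\leqslant m_j),\qquad W_{j,m_j}\asymp2^jj\ln^4j.\tag{3.11}$$

Since $M_j$ is a multiple of $2\pi$, relations (3.8), (3.9) and (3.11) imply (3.6) for stage $j+1$, provided that $j_0$ is large.

*Step 3. All stages bend the path to the same side.* Call $e_2^{\mathrm T}w/e_1^{\mathrm T}w$ the slope of a vector $w$, and let $p_k$ be the slope of $w_k$. From (3.2),

$$p_{k-1}-p_k=(1+\rho_kt_k)\frac{(e_2-p_{k-1}e_1)^{\mathrm T}u_k}{e_1^{\mathrm T}w_k}.$$

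For $k=(j,i)$, the quantity $2^j(p_{k-1}-p_k)$ is $O(\rho_*^{-i})$ by (3.11). Fix $i$ and let $j_0\to\infty$. By (3.6)-(3.10), this quantity converges uniformly in $j\geqslant j_0$. The limit is $1$ if $i=0$, and $(1+\rho_*t_*)\rho_*^{-i}\cos(i\theta_*)$ if $i\geqslant1$. By dominated convergence, $2^j(p^--p_{j,m_j})$ tends uniformly to

$$1+(1+\rho_*t_*)\sum_{i\geqslant1}\rho_*^{-i}\cos(i\theta_*)\geqslant1-\frac{1+\rho_*t_*}{1+\rho_*}>0.$$

Here we used $t_*<1$ and the inequality $\operatorname{Re}\frac z{1-z}\geqslant-\frac{|z|}{1+|z|}$ for complex $|z|<1$. Put $P_j=p_{j,m_j}$. There is thus a constant $c_0>0$ such that, for all large $j_0$,

$$P_{j-1}-P_j\geqslant c_02^{-j}\qquad(j>j_0).\tag{3.12}$$

*Step 4. The step lengths.* In stage $j$, choose the $a_k$ so that

$$\|s_{j,i}\|=\phi_j\quad(0\leqslant i<m_j),\qquad\|s_{j,m_j}\|=2^j\ln^2j.$$

By (3.11), the numbers $a_k=\|s_k\|/W_k$ of stage $j$ have sum $O(1/(j\ln^2j))$. Hence $\sum a_k<\infty$.

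Let $S_j$ be the closed ball with center $x_{j,0}$ and radius $M_j+3$. For any choice of points $y_j\in S_j$,

$$y_{j+1}-y_j=(2^j\ln^2j)\,v_{j,m_j}+O(\ln j).$$

For large $j_0$, this vector has first coordinate at least $2^{j+1}$ and slope $P_j+O(2^{-j}/\ln j)$, and by (3.12) these slopes are strictly decreasing. The projections of the $y_j$ on the $(e_1,e_2)$-plane are then vertices of a strictly concave polygonal line, so no three of them are collinear. Since the $y_j$ were arbitrary, the balls $S_j$ are disjoint, and **no line meets three of them**.

Now fix $j_0$. Choose the steps within the initial part so that its points are distinct, and let $S_0$ be a ball containing these points in its interior. The step into stage $j_0$ has direction $e_1$. Take it so long that $S_0$ is disjoint from every $S_j$. Note that $\operatorname{dist}(x_1,S_j)\geqslant2^j$ for all large $j$.

*Step 5. The function.* For stage $j$ use orthonormal coordinates $(\xi,\zeta)\in\mathbf R\times\mathbf R^2$, with origin $x_{j,0}$ and axes $v^-,E_2(v^-),E_3(v^-)$. Let $\chi(\zeta)$ be a fixed smooth function that equals $1$ near $0$ and is supported in the unit disc. Let $\chi_j(\xi)$ be smooth, equal to $1$ on $[-1,M_j+1]$ and supported in $[-2,M_j+2]$, with $C^3$ norm bounded independently of $j$. Put

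$$F_j(\xi,\zeta)=\chi_j(\xi)\chi(\zeta)(\zeta_1\cos\xi+\zeta_2\sin\xi).$$

The $C^3$ norms of the $F_j$ are uniformly bounded. At $(i\phi_j,0)$, $0\leqslant i\leqslant m_j$, we have $F_j=0$ and $\nabla F_j=U(v^-,i\phi_j)$. By (3.8), $x_{j,i}$ has coordinates $(i\phi_j,0)+O(m_jj^{-2})$. In view of (3.7), (3.9) and $f_k\to0$, the errors $f_k-F_j(x_k)$ and $u_k-\nabla F_j(x_k)$ tend to zero as $j\to\infty$, uniformly over stage $j$.

The points of a stage are at least $\theta_*/2$ apart. Let $\omega$ be a fixed smooth function that equals $1$ near $0$ and is supported in the ball of radius $\theta_*/5$. Define

$$G_j(x)=\sum_{k\text{ in stage }j}\omega(x-x_k)\left[f_k-F_j(x_k)+(u_k-\nabla F_j(x_k))^{\mathrm T}(x-x_k)\right].$$

The summands have disjoint supports, so $\|G_j\|_{C^2}\to0$. The function $F_j+G_j$ is supported in the cylinder

$$Z_j=\{-2\leqslant\xi\leqslant M_j+2,\ \|\zeta\|\leqslant1\}\subset S_j.$$

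Let $F_0$ be a smooth function supported in $S_0$ that satisfies (3.4) at the finitely many initial points, and put

$$f=F_0+\sum_{j\geqslant j_0}(F_j+G_j).$$

Then $f$ is smooth and bounded, has bounded Hessian, and satisfies (3.4). Let $L$ be a Lipschitz constant of its gradient. It remains to prove (3.1).

*Step 6. The turning within one stage.* Fix $\varepsilon>0$; constants may now depend on $\varepsilon$ and $f$. Consider ordered collinear points of $S_j$ at which $\|g\|\geqslant\varepsilon$. We claim that their angle sum in (1.3) is at most $(1+o(1))M_j$ as $j\to\infty$, uniformly over all such sequences.

Write $M=M_j$, and parametrize the line by arc length as $(\xi(s),\zeta(s))$. The points lie in the intersection of the line with $Z_j$, a segment of length at most $M+6$. If $\|\zeta'\|\geqslant M^{-1/2}$, this segment has length at most $2\sqrt M$, and (1.2) bounds the sum by $O(\sqrt M)$.

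Suppose then that $\|\zeta'\|<M^{-1/2}$. The parts of the segment outside $-1\leqslant\xi\leqslant M+1$ have bounded length and contribute $O(1)$. Divide the rest into $O(M^{3/4})$ pieces of length at most $M^{1/4}$. Pairs of consecutive points that do not lie in a common piece contribute $O(M^{3/4})$ in total.

On one piece, let $\bar\zeta$ be a value taken by $\zeta(s)$, let $\hat g(s)$ be the gradient of $f$ along the line, and put

$$H(s)=\nabla F_j(\xi(s),\bar\zeta)=H_1\cos\xi(s)+H_2\sin\xi(s),$$

where $H_1,H_2$ are constant vectors. We have $\|\zeta(s)-\bar\zeta\|\leqslant M^{-1/4}$, so the bounds on $F_j$ and $G_j$ give

$$\|\hat g-H\|+\|\hat g'-H'\|\leqslant\eta_j,$$

with $\eta_j\to0$ independent of the line and the piece.

Let $V(a,b)$ be the supremum of the angle sums of $H$ over ordered points of $[a,b]$ at which $H\ne0$. If $H_1,H_2$ are independent, the direction of $H$ rotates monotonically in a plane, by $\pi$ whenever $\xi$ changes by $\pi$. If they are dependent and not both zero, the direction only reverses, at values of $\xi$ spaced $\pi$ apart. Since $|\xi'|\leqslant1$, in every case

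$$V(a,b)\leqslant b-a+\pi.\tag{3.13}$$

Let $a<b$ be the parameters of two consecutive points in the piece. For large $j$,

$$\angle(\hat g(a),\hat g(b))\leqslant V(a,b)+O(\eta_j)(b-a).\tag{3.14}$$

Indeed, if $b-a\geqslant\varepsilon/(2L)$, this follows by applying (1.2) at both ends. Otherwise $\|\hat g\|\geqslant\varepsilon/2$ and $\|H\|\geqslant\varepsilon/4$ on $[a,b]$. The derivatives of $\hat g/\|\hat g\|$ and $H/\|H\|$ then differ by $O(\eta_j)$, and (3.14) follows by comparing the lengths of these two spherical curves.

The quantity $V$ is superadditive over adjacent intervals. By (3.13) and (3.14), a piece of length $\lambda$ therefore contributes at most $(1+O(\eta_j))\lambda+\pi$. The whole sum is at most $(1+O(\eta_j))(M+6)+O(M^{3/4})$, which proves the claim.

*Step 7. The total turning.* The gradient vanishes outside the disjoint balls $S_0$ and $S_j$, $j\geqslant j_0$. A line meets each ball in an interval, and it meets at most two of the balls with $j\geqslant j_0$. Each fixed ball contributes $O(1)$ by (1.2), and the passages between balls contribute at most $2\pi$. For large $R$, only balls with $j\leqslant\log_2R$ come within distance $R$ of $x_1$. Step 6 and (3.5) now give

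$$T_\varepsilon(R)\leqslant\left(\frac2\kappa+o(1)\right)\ln\ln R,$$

which is (3.1). ∎

**Remark 3.1** For $n\geqslant3$, the factor $e^{\kappa T/2}$ in (2.8) cannot be replaced by $e^{aT}$ with $a<\kappa/2$. The proof of Theorem 2.3 would then apply to the function just constructed.

The restriction $n\geqslant3$ in Theorem 3.1 cannot be removed in general. The following result covers the values $\mu=2$, $\sigma=0.1$ used in the experiments of [4].

**Theorem 3.2** Let $n=2$, and consider case (S) with $(\mu+2)\sigma<1$. Then Theorem 2.3 remains true with (0.7) replaced by

$$\liminf_{R\to\infty}\frac{T_\varepsilon(R)}{\ln R}<\frac\pi{\ln\psi(\pi)}\qquad\text{for every }\varepsilon>0.$$

**Proof** Suppose that (2.2) holds for every $N$. By (2.3), $\sum b_k<\infty$ and $r_k\to\infty$. Since $g_{k-1}^{\mathrm T}w_{k-1}=-1$ and $|t_k|\leqslant\sigma$, both $g_{k-1}$ and $g_k$ make an angle $O(1/r_{k-1})$ with the line orthogonal to $w_{k-1}$. Hence $\min\{\theta_k,\pi-\theta_k\}=O(1/r_{k-1})$.

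If $\theta_k\leqslant\pi/2$, then $\rho_k\leqslant\psi(\theta_k)=O(r_{k-1}^{-2})$, and (2.4) gives $r_k\leqslant1+O(1/r_{k-1})$. This is impossible for large $k$. Thus $\theta_k\to\pi$, and by (2.1) and (2.4),

$$\liminf_{k\to\infty}\frac{r_k}{r_{k-1}}=\liminf_{k\to\infty}\rho_k\geqslant\frac2{1+(\mu+2)\sigma}>1.$$

It follows from (2.4) that $v_k$ tends to a unit vector $v$ and that $r_k\|v_k-v\|=O(1)$. By (2.3), $\sum\|s_k\|\|v_k-v\|<\infty$. The points

$$z_k=x_k+\sum_{l\geqslant k}\|s_l\|(v_l-v)$$

satisfy $z_{k+1}-z_k=\|s_k\|v$ and $z_k-x_k\to0$. So they lie in order on a line. For large $k$ they belong to $\mathcal N$ and satisfy $\|g(z_k)\|\geqslant\varepsilon/2$, and $\angle(g(z_{k-1}),g(z_k))\to\pi$.

Finally, $r_k\leqslant1+\psi(\pi)r_{k-1}$ and (2.3) give $\|z_k-x_1\|\leqslant C'\psi(\pi)^k$ for some constant $C'$. Therefore $T_{\varepsilon/2}(C'\psi(\pi)^k)\geqslant(\pi-o(1))k$. As $T_{\varepsilon/2}$ is nondecreasing, this contradicts the hypothesis. ∎

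Theorems 2.3 and 3.1 determine the threshold in cases (S) and (W) for every $n\geqslant3$. The exact threshold in the plane, the best polynomial factor in (2.8), and the WWP search with $\mu=2$ are left for further study.

## [ References ]

[1] POLAK E, RIBIÈRE G. Note sur la convergence de méthodes de directions conjuguées[J]. Rev Fr Inform Rech Oper, 1969, 16: 35-43.

[2] POLYAK B T. The conjugate gradient method in extremal problems[J]. USSR Comput Math Math Phys, 1969, 9: 94-112.

[3] LIU Y, STOREY C. Efficient generalized conjugate gradient algorithms, Part 1: Theory[J]. J Optim Theory Appl, 1991, 69: 129-137.

[4] CAO W, WANG K R. Global convergence of a new conjugate gradient method for modified Liu-Storey formula[J]. Journal of East China Normal University (Natural Science), 2010(1): 44-51.

[5] WEI Z X, YAO S W, LIU L Y. The convergence properties of some new conjugate gradient methods[J]. Appl Math Comput, 2006, 183: 1341-1350.

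[6] YAO S W, WEI Z X, HUANG H. A note about WYL's conjugate gradient method and its applications[J]. Appl Math Comput, 2007, 191: 381-388.

[7] GILBERT J C, NOCEDAL J. Global convergence properties of conjugate gradient methods for optimization[J]. SIAM J Optim, 1992, 2(1): 21-42.

[8] DAI Y H, HAN J Y, LIU G H, SUN D F, YIN H X, YUAN Y X. Convergence properties of nonlinear conjugate gradient methods[J]. SIAM J Optim, 1999, 10(2): 345-358.

[9] DIAO R. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants[EB/OL]. arXiv:2609.09686, 2026.

[10] CHAN-RENOUS-LEGOUBIN R, ROYER C W. A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression[J]. EURO J Comput Optim, 2022, 10: 100044.

[11] DAS GUPTA S, FREUND R M, SUN X A, TAYLOR A. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses[EB/OL]. arXiv:2301.01530, 2023.

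[12] DAI Z F, WEN F H. Another improved Wei-Yao-Liu nonlinear conjugate gradient method with sufficient descent property[J]. Appl Math Comput, 2012, 218: 7421-7430.

[13] POWELL M J D. Nonconvex minimization calculations and the conjugate gradient method[M]//Lecture Notes in Mathematics 1066. Berlin: Springer, 1984: 122-141.
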